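\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\diag}{\operatorname{diag}}

\title{Identification and Estimation of High Dimensional Bounded Discrete Graphical Models under Unknown Invertible Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Counts are rarely recorded exactly, and measurement noise destroys the conditional independences that a graphical model describes. We study pairwise Markov random fields with finitely many levels and nonsingular edge potentials. They include the bounded discrete graphical models of Meng, Zhang and Li, as well as Ising and Potts models. Each variable is seen once per sample through its own unknown noise channel, and the channels are independent and invertible. We prove that the graph, the interactions and the channels of non-isolated nodes are identifiable, up to relabeling the levels, among bounded-degree graphs that satisfy a local private-neighbor condition. The condition holds for large periodic lattices and almost all regular graphs of fixed degree at least three. For fixed degree, number of levels and nondegeneracy bounds, our estimator recovers such a graph on $p$ nodes from $n=O(\log p)$ samples in $O(np^2)$ time. It estimates the channels and interactions at rate $\sqrt{\log p/n}$. Neither small noise nor correlation decay is required. If the noise can only lower a count, as in binomial thinning with unknown gene-specific capture rates, graph recovery holds without the private-neighbor condition. The constants come from compactness and are not explicit.
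\end{abstract}

\section{Introduction}

Graphical models for counts are used to separate direct from indirect association, for instance among genes in single-cell studies. The counts of scientific interest are usually not the recorded ones. A sequencing experiment captures an unknown, gene-specific fraction of the molecules in a cell. Ecological surveys miss individuals, and clinical scores are misclassified in both directions. Even if the true counts are Markov with respect to a sparse graph, the recorded counts generally are not. A method that treats them as exact then targets the wrong graph, however large the sample.

Meng, Zhang and Li (2026) introduced bounded discrete graphical models (BDGMs), which allow interactions of either sign, and estimated them by regularized generalized score matching. Their theory assumes exact observations, as do the efficient algorithms of Bresler (2015), Hamilton, Koehler and Moitra (2017) and Klivans and Meka (2017). Bresler, Mossel and Sly (2013) tolerate sufficiently small noise, and show that unknown noise can destroy identifiability. Goel, Kane and Klivans (2019) treat missing or flipped entries when the rate is known or can be read from the data.

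For substantial unknown noise, the available theory relies mainly on tree structure. Hidden Markov chains are identifiable (Allman, Matias and Rhodes, 2009; Gassiat, Cleynen and Robin, 2016). Noisy trees are identifiable up to exchanges of leaves with their parents (Katiyar, Shah and Caramanis, 2020; Casanellas, Garrote-L\'opez and Zwiernik, 2024). Extensions to graphs with cycles need three conditionally independent views of each hidden variable (Chaganty and Liang, 2014), or large girth and correlation decay (Anandkumar and Valluvan, 2013). A node of a lattice has no such three views, because deleting it leaves the graph connected. For hidden lattice fields, Frigessi and Piccioni (1990) treat the planar Ising model with symmetric flips, while Comets and Gidas (1992) prove consistency assuming identifiability.

We show that the field and the noise can be learned together on graphs with many short cycles and strong interactions. The probability ratios used in generalized score matching are linear constraints on the conditional laws of a node and its neighbors. Invertible noise changes the basis in which these constraints are written, but preserves the shape of the subspace they define. Under a local condition on the graph, called \emph{exposure}, we prove that only a true neighborhood has this shape, and that the subspace reveals the change of basis.

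This has three consequences for independent invertible channels and graphs of bounded degree.
\begin{enumerate}
\item Among graphs whose nodes are all exposed, the hidden field and the channels are identifiable on the non-isolated nodes, up to relabeling. No parametric form is assumed for the noise (Theorem~\ref{thm:id}).
\item For observations on the latent alphabet and fixed nondegeneracy bounds, such models are learned from $O(\log p)$ samples in $O(np^2)$ time (Theorem~\ref{thm:learn}). A translation-invariant model on a known periodic lattice is estimated at the parametric rate from one realization (Corollary~\ref{cor:one}).
\item Under the same bounds, if the noise only lowers counts, every graph is recovered. For thinned bounded Poisson and negative binomial models with at least three levels and known dispersion, the capture rates and interactions are recovered too (Theorem~\ref{thm:thin}).
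\end{enumerate}
To our knowledge, no earlier result identifies a hidden Markov random field on a lattice with general unknown emissions and one observation per node.

Several ingredients have precedents. Our screening step adapts the greedy search of Bresler (2015) and Hamilton, Koehler and Moitra (2017). Conditioning on observations known to be exact appears in Dai et al.\ (2024). Removing nodes through private neighbors resembles zero forcing (AIM Work Group, 2008). Local subspaces are used to restrict changes of basis of quantum graph states by Van den Nest, Dehaene and De Moor (2005).

Section~\ref{sec:model} sets out the model. Section~\ref{sec:method} develops the estimator, and Section~\ref{sec:theory} states its guarantees. Section~\ref{sec:end} discusses limitations. All proofs are in the Appendix.

\section{Graphical Models for Noisy Bounded Discrete Data}\label{sec:model}

\subsection{Notation}

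Let $\Omega=\{0,\dots,R\}$ with $R\ge1$, and put $m=R+1$. The graph $G=(V,E)$ has $p\ge2$ nodes and maximum degree at most $d$. We write $N(j)$ for the neighbors of $j$ and $N[j]=N(j)\cup\{j\}$.

A function on $\Omega^A$ is viewed as a tensor in $(\RR^m)^{\otimes A}$, and $e_0,\dots,e_R$ is the standard basis of $\RR^m$. For an $m\times m$ matrix $X$, the operator $X^{(u)}$ applies $X$ to coordinate $u$. Given matrices $K_u$, we put $K_A=\bigotimes_{u\in A}K_u$. The smallest singular value is $\sigma_{\min}$, the largest absolute entry is $\|\cdot\|_{\max}$, and $I$ denotes mutual information. A \emph{constant} depends only on $d$, $R$ and the number $\gamma$ in Assumption~\ref{as:bounds}.

\subsection{The Latent Field and the Noise}

The latent vector $x\in\Omega^V$ has law
\begin{equation}\label{eq:latent}
q(x)\propto\prod_{j\in V}h_j(x_j)\prod_{(j,k)\in E}W_{jk}(x_j,x_k),
\end{equation}
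where all factors are positive and each matrix $W_{jk}=W_{kj}^\top$ is nonsingular. We measure interactions by the log odds ratios
\[
\Theta_{jk}(a,b)=\log\frac{W_{jk}(a,b)\,W_{jk}(0,0)}{W_{jk}(a,0)\,W_{jk}(0,b)}.
\]
A BDGM on $\Omega^V$ has $h_j(a)=e^{\alpha_ja-\psi_j(a)}$ and $W_{jk}(a,b)=e^{\theta_{jk}ab}$. This is a Vandermonde matrix, nonsingular whenever $\theta_{jk}\neq0$, and $\Theta_{jk}(1,1)=\theta_{jk}$. The bounded Poisson model has $e^{-\psi_j(a)}=1/a!$. The bounded negative binomial model has $e^{-\psi_j(a)}\propto\Gamma(a+r_j)/a!$ with dispersion $r_j>0$. Ising and Potts models are also of the form \eqref{eq:latent}.

We observe $n$ independent copies of $y\in\Omega^V$, where
\begin{equation}\label{eq:noise}
\PP(y\mid x)=\prod_{j\in V}K_j(y_j,x_j).
\end{equation}
Each \emph{channel} $K_j$ is an unknown nonsingular matrix whose columns are probability vectors.

\medskip
\noindent\textbf{Binomial thinning.} If each molecule of gene $j$ is captured with probability $\pi_j>0$, then $K_j(b,a)=\binom ab\pi_j^b(1-\pi_j)^{a-b}$ for $b\le a$, and $K_j(b,a)=0$ otherwise. The matrix is triangular with diagonal entries $\pi_j^a$.

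\medskip
\noindent\textbf{Dropout and misclassification.} A count may be replaced by zero with a probability below one that depends on its value. More generally, any nonsingular confusion matrix is allowed.

\begin{assumption}\label{as:bounds}
For some $\gamma\in(0,1)$, the entries of all $h_j$ and $W_{jk}$ lie in $[\gamma,1]$. Moreover, $\sigma_{\min}(W_{jk})\ge\gamma$ on every edge and $\sigma_{\min}(K_j)\ge\gamma$ at every node.
\end{assumption}

This assumption is needed for estimation but not for identifiability. For a thinned BDGM it holds, after rescaling the factors, when $\alpha_j$, $\psi_j$ and $\theta_{jk}$ are bounded and the edge weights and capture rates are bounded away from zero. Since $\gamma$ is arbitrary, long-range order is allowed.

Every single-site conditional probability is at least $\delta=\gamma^{d+1}/m$. By the chain rule,
\begin{equation}\label{eq:floor}
q(x_B\mid x_{B^c})\ge\delta^{|B|}\qquad\text{for all }B\subseteq V.
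\end{equation}

\subsection{Exposed Nodes}

Some restriction on the graph or the noise is unavoidable. The following example is of the kind given by Bresler, Mossel and Sly (2013).

\begin{example}\label{ex:triangle}
Code two levels as $\pm1$ and let $q(x)\propto e^{\beta(x_1x_2+x_2x_3)}$ with $\beta\ne0$. Observe nodes $1$ and $3$ exactly, and let $\PP(y_2\mid x_2)\propto e^{bx_2y_2}$ with $b>0$. Then $\PP(y)\propto\cosh(\beta y_1+by_2+\beta y_3)$. Its logarithm is even, so $y$ follows a noiseless Ising model. That model contains the edge $(1,3)$, because $\cosh(2\beta+b)\cosh(2\beta-b)>\cosh^2b$.
\end{example}

Call two nodes \emph{close} if they are adjacent or have a common neighbor. A set is \emph{linked} if it is connected under this relation. Given a set $U$, a node $l\notin U$ is a \emph{private neighbor} of $k\in U$ if $N(l)\cap U=\{k\}$.

\begin{definition}
A node $j\in A$ is \emph{exposed within $A$} if every linked set $U$ with $\{j\}\subsetneq U\subseteq A$ contains a node other than $j$ that has a private neighbor. It is \emph{exposed} if this holds for every $A\ni j$ with $|A|\le d+1$.
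\end{definition}

Exposure within $A$ depends only on the edges that have an endpoint in $A$.

\begin{lemma}\label{lem:graphs}
All nodes are exposed in each of the following cases.
\begin{enumerate}
\item[(a)] $V=(\ZZ/\ell\ZZ)^D$ and $N(j)=j+\Lambda$, where $\Lambda\subset\ZZ^D\setminus\{0\}$ is finite, nonempty and symmetric, $d=|\Lambda|$, and $\ell$ is sufficiently large in terms of $\Lambda$.
\item[(b)] The minimum degree is at least three, and no subgraph on at most $(d+1)^2$ nodes has more edges than nodes.
\end{enumerate}
\end{lemma}

Case (a) includes square and triangular lattices and the circular four-neighbor design of Meng, Zhang and Li (2026). For fixed $d\ge3$, a uniformly random $d$-regular graph satisfies (b) with probability tending to one (Wormald, 1999). The parent of a leaf is never exposed, in agreement with the known ambiguity for trees.

\section{Model Estimation with Conditional Spans}\label{sec:method}

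\subsection{Conditional Spans and Star Spaces}

The \emph{conditional span} of $A\subseteq V$ is
\[
\cC_A=\spn\{q(x_A=\cdot\mid x_{A^c}=z):z\in\Omega^{A^c}\}.
\]
Suppose that $B\subseteq A^c$ contains all outside neighbors of $A$. The joint probability table of $(y_A,y_B)$ then has column space $K_A\cC_A$. Thus the data determine $\cC_A$ up to a change of basis at each node. The following property is invariant under such changes.

\begin{definition}
A subspace $\cT\subseteq\RR^m\otimes(\RR^m)^{\otimes S}$, whose first factor belongs to node $j$, is a \emph{star space with center $j$} if
\begin{equation}\label{eq:star}
\cT=\spn\{\phi(s)\otimes f_s:s\in\Omega^S\},\qquad f_s=\bigotimes_{u\in S}f_{u,s_u}.
\end{equation}
Here each $(f_{u,b})_{b\in\Omega}$ is a basis of $\RR^m$, called the \emph{outer basis} at $u$. The vectors $\phi(s)$ are nonzero, and $\phi(s)$ and $\phi(s')$ are not parallel when $s$ and $s'$ differ in exactly one coordinate.
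\end{definition}

\begin{lemma}\label{lem:algebra}
For the star space \eqref{eq:star} and $u\in S$, we have $X^{(u)}\cT\subseteq\cT$ if and only if $X$ is diagonal in the outer basis at $u$.
\end{lemma}

The outer bases can therefore be found by linear algebra. The next lemma is the main structural result.

\begin{lemma}[Star characterization]\label{lem:star}
In model \eqref{eq:latent}, let $j\notin S$ be exposed within $A=S\cup\{j\}$. Then $\cC_A$ is a star space with center $j$ if and only if $S=N(j)$. In that case every outer basis is the standard basis, up to order and scaling.
\end{lemma}

For a true neighborhood, the outer basis of the observable space $K_A\cC_A$ at $u$ thus consists of the columns of $K_u$.

\subsection{Screening}

Testing every set $S$ would take time of order $p^d$ per node, so we first build a short list of candidates. The usual greedy argument removes the influence of a discovered neighbor by conditioning on it. Conditioning on a noisy copy does not achieve this. We instead treat the discovered neighbors as part of the response.

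\begin{lemma}\label{lem:screen}
Under Assumption~\ref{as:bounds} there is a constant $\tau>0$ such that, whenever $j\in B\subsetneq N[j]$ and $T\cap N[j]=\emptyset$,
\[
\max_{k\in N(j)\setminus B}I(y_B;y_k\mid y_T)\ge\tau.
\]
\end{lemma}

For $|B|\le d$, construct a set $T(B)$ as follows. Start with $T=\emptyset$. While some $k\notin B\cup T$ has empirical information $\hat I(y_B;y_k\mid y_T)>\tau/2$, add one such $k$ to $T$. Each addition lowers the empirical conditional entropy of $y_B$ by more than $\tau/2$, so $|T(B)|\le2d\log(m)/\tau$.

For a node $j$, put $\mathcal B_0=\{\{j\}\}$ and
\[
\mathcal B_{t+1}=\{B\cup\{k\}:B\in\mathcal B_t,\ k\in T(B)\},\qquad 0\le t<d.
\]
Let $\widetilde N(j)$ contain all nodes other than $j$ that occur in these sets. Its size is at most a constant $L\ge d$.

\subsection{Local Models and the Separation Property}

Fix disjoint sets $A=S\cup\{j\}$ and $B$, with $j\notin S$, $|S|\le d$ and $|B|\le(d+1)L$. A \emph{local model} consists of:
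\begin{itemize}
\item a graph $H$ on $A\cup B$ of maximum degree at most $d$, each edge having an endpoint in $A$;
\item node factors on $A$, edge factors on $H$ and channels on $A\cup B$, satisfying Assumption~\ref{as:bounds};
\item a probability vector $\nu$ on $\Omega^B$ with entries at least $\delta^{|B|}/2$.
\end{itemize}
The vector $\nu$ summarizes the rest of the field. If $\Phi$ is the matrix of conditional probabilities of $x_A$ given $x_B$ defined by these factors, the observed table is
\begin{equation}\label{eq:table}
M=K_A\,\Phi\,\diag(\nu)\,K_B^\top .
\end{equation}
Consider the local models in which $j$ is exposed within $A$. Let $\cY$ be the set of their tables with $N_H(j)=S$, and $\cN$ the set of their tables with $N_H(j)\ne S$.

\begin{lemma}[Separation]\label{lem:sep}
The sets $\cY$ and $\cN$ are compact. There is a constant $\Delta>0$ such that $\|M-M'\|_{\max}\ge\Delta$ for all $M\in\cY$ and $M'\in\cN$.
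\end{lemma}

\subsection{The Subspace Testing and Recalibration (STAR) Estimator}

For each pair of sizes $(|S|,|B|)$, fix a finite $\Delta/4$-net $\cY_0\subseteq\cY$ in $\|\cdot\|_{\max}$. Also fix a finite net $\mathcal X$, of Frobenius mesh $\omega=\gamma/(8\sqrt m)$, inside the compact set
\[
\{K\diag(0,\dots,R)K^{-1}:K\text{ a channel with }\sigma_{\min}(K)\ge\gamma\}.
\]
These nets and the thresholds depend only on $(d,R,\gamma)$.

\medskip
\noindent\textbf{Step 1 (screening).} Compute $\widetilde N(j)$ for every $j$.

\medskip
\noindent\textbf{Step 2 (selection).} For each $S\subseteq\widetilde N(j)$ with $|S|\le d$, put $A=S\cup\{j\}$ and $B=\big(\bigcup_{u\in A}\widetilde N(u)\big)\setminus A$. Accept $S$ if the empirical table $\hat M$ of $(y_A,y_B)$ is within $\Delta/2$ of $\cY_0$. Let $\hat N(j)$ be the first accepted set, or $\emptyset$ if there is none. The estimated edge set $\hat E$ joins each $j$ to $\hat N(j)$.

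\medskip
\noindent\textbf{Step 3 (channels).} To estimate $K_u$, choose $j$ with $u\in S=\hat N(j)$ and take the corresponding table $\hat M$. Let $\hat\Pi$ project onto its leading $m^{|S|}$ left singular vectors. Let $\hat\cD$ be the span of the right singular vectors for the $m$ smallest singular values of the linear map
\[
X\longmapsto(\mathrm{Id}-\hat\Pi)X^{(u)}\hat\Pi .
\]
Choose $X_0\in\mathcal X$ closest to $\hat\cD$, and let $\hat X$ be its orthogonal projection onto $\hat\cD$. The columns of $\hat K_u$ are the eigenvectors of $\hat X$, scaled to sum to one and sorted by their means.

\medskip
\noindent\textbf{Step 4 (interactions).} For $A=\hat N(j)\cup\{j\}$, apply $\hat K_A^{-1}$ to the row sums of $\hat M$ and call the result $\hat\mu$. For $k\in\hat N(j)$, set
\begin{equation}\label{eq:theta}
\hat\Theta_{jk}(a,b)=\log\frac{\hat\mu(a,b,0)\,\hat\mu(0,0,0)}{\hat\mu(a,0,0)\,\hat\mu(0,b,0)},
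\end{equation}
where the arguments are the values at $j$, at $k$ and on the rest of $A$. If an operation in Step 3 or 4 is undefined, its output is arbitrary.

\section{Statistical Properties of the STAR Estimator}\label{sec:theory}

The first result concerns the population law. Here $y_j$ may take values in any measurable space, and invertibility means that its $m$ conditional laws given $x_j$ are linearly independent.

\begin{theorem}[Identifiability]\label{thm:id}
Consider two fields of the form \eqref{eq:latent} on $\Omega^V$, each observed through independent invertible channels. Suppose that both graphs have maximum degree at most $d$ and that all their nodes are exposed. If the laws of $y$ agree, then the graphs agree. Moreover, after a permutation of the levels at each non-isolated node, the channels of these nodes and the joint law of their latent variables agree.
\end{theorem}

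The theorem holds at every parameter value, not only at generic ones. This matters because equal couplings, as in homogeneous lattice models, are not generic.

In the running times below, evaluating an elementary function or decomposing a matrix of constant size counts as one operation.

\begin{theorem}[Graph recovery and error rates]\label{thm:learn}
Under Assumption~\ref{as:bounds} there is a constant $C$ such that STAR uses at most $Cnp^2$ operations. If $\eta\in(0,1)$ and $n\ge C\log(p/\eta)$, the following hold with probability at least $1-\eta$.
\begin{enumerate}
\item[(a)] $\hat N(j)=N(j)$ for every exposed node $j$.
\item[(b)] If all nodes are exposed, then $\hat E=E$ and, after relabeling the latent levels at each node,
\[
\max_{j:\,N(j)\ne\emptyset}\|\hat K_j-K_j\|_{\max}
+\max_{(j,k)\in E}\|\hat\Theta_{jk}-\Theta_{jk}\|_{\max}
\le C\sqrt{\frac{\log(p/\eta)}{n}} .
\]
No relabeling is needed if $\mathbb E(y_j\mid x_j=a+1)-\mathbb E(y_j\mid x_j=a)\ge\gamma$ for all $j$ and $a<R$.
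\end{enumerate}
\end{theorem}

The order $\log p$ is needed even without noise, by the counting argument of Bresler, Mossel and Sly (2013). For $d\ge3$ and large even $p$, there are $\exp\{\Theta(p\log p)\}$ $d$-regular graphs with all nodes exposed, but only $m^{np}$ data sets. Unknown noise therefore changes the sample size for graph recovery by a factor that does not grow with $p$.

\begin{corollary}[A single realization]\label{cor:one}
Let $G$ be as in Lemma~\ref{lem:graphs}(a), with $\Lambda$ known. Suppose that Assumption~\ref{as:bounds} holds and that the factors and channels are translation invariant. Let $A=N[0]$, let $B$ be its set of outside neighbors, and let $\hat M$ be the table of frequencies of $(y_{t+A},y_{t+B})$ over $t\in V$ in one realization. Then Steps 3 and 4, with one channel estimate used at all nodes, estimate the channel and the interactions with error $O_P(p^{-1/2})$, up to relabeling.
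\end{corollary}

No mixing condition is imposed, so the corollary covers critical and low-temperature hidden Potts models.

For undercounting, the bound $R$ can replace the condition on the graph, because a recorded value of $R$ must be correct.

\begin{theorem}[Undercounting on arbitrary graphs]\label{thm:thin}
Suppose that Assumption~\ref{as:bounds} holds and that $K_j(R,a)=0$ for all $j$ and $a<R$. Let $G$ be any graph of maximum degree at most $d$. There are a constant $C$ and estimators using at most $Cnp^2$ operations such that, for $\eta\in(0,1)$ and $n\ge C\log(p/\eta)$, the following hold with probability at least $1-\eta$.
\begin{enumerate}
\item[(a)] $\hat E=E$.
\item[(b)] Suppose also that $R\ge2$, that $x$ follows a bounded Poisson model or a bounded negative binomial model with known dispersions, and that the noise is binomial thinning. Then
\[
\max_j|\hat\pi_j-\pi_j|+\max_{(j,k)\in E}|\hat\theta_{jk}-\theta_{jk}|\le C\sqrt{\frac{\log(p/\eta)}{n}} .
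\]
\end{enumerate}
\end{theorem}

Part (b) recovers the capture rates without replicates or calibration samples. It relies on the stated base measure being correct at the three highest levels.

\section{Conclusions}\label{sec:end}

A bounded-degree discrete graphical model can be learned through unknown, independent, invertible noise if its nodes are exposed or if the noise only lowers counts. Under fixed nondegeneracy bounds, this takes logarithmically many samples and nearly quadratic time.

The results are theoretical, and we report no numerical experiments. The constants are not explicit and may be very large, and the nets in Steps 2 and 3 are not intended for practical use. Exposure is sufficient, but we do not claim that it is necessary. A classification of all graphs on which identifiability holds remains open. Channels that merge levels, such as binning and top-coding, are not invertible and are not covered.

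\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

AIM Minimum Rank--Special Graphs Work Group (2008). Zero forcing sets and the minimum rank of graphs. \emph{Linear Algebra Appl.} 428.

Allman, E., Matias, C. and Rhodes, J. (2009). Identifiability of parameters in latent structure models with many observed variables. \emph{Ann. Statist.} 37.

Anandkumar, A. and Valluvan, R. (2013). Learning loopy graphical models with latent variables: efficient methods and guarantees. \emph{Ann. Statist.} 41.

Bresler, G. (2015). Efficiently learning Ising models on arbitrary graphs. \emph{STOC}.

Bresler, G., Mossel, E. and Sly, A. (2013). Reconstruction of Markov random fields from samples: some observations and algorithms. \emph{SIAM J. Comput.} 42.

Casanellas, M., Garrote-L\'opez, M. and Zwiernik, P. (2024). Identifiability in robust estimation of tree structured models. \emph{Bernoulli} 30.

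Chaganty, A. and Liang, P. (2014). Estimating latent-variable graphical models using moments and likelihoods. \emph{ICML}.

Comets, F. and Gidas, B. (1992). Parameter estimation for Gibbs distributions from partially observed data. \emph{Ann. Appl. Probab.} 2.

Dai, H., Ng, I., Luo, G., Spirtes, P., Stojanov, P. and Zhang, K. (2024). Gene regulatory network inference in the presence of dropouts: a causal view. \emph{ICLR}.

Frigessi, A. and Piccioni, M. (1990). Parameter estimation for two-dimensional Ising fields corrupted by noise. \emph{Stochastic Process. Appl.} 34.

Gassiat, E., Cleynen, A. and Robin, S. (2016). Inference in finite state space non parametric hidden Markov models and applications. \emph{Stat. Comput.} 26.

Goel, S., Kane, D. and Klivans, A. (2019). Learning Ising models with independent failures. \emph{COLT}.

Hamilton, L., Koehler, F. and Moitra, A. (2017). Information theoretic properties of Markov random fields, and their algorithmic applications. \emph{NeurIPS}.

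Katiyar, A., Shah, V. and Caramanis, C. (2020). Robust estimation of tree structured Ising models. arXiv preprint.

Klivans, A. and Meka, R. (2017). Learning graphical models using multiplicative weights. \emph{FOCS}.

Meng, X., Zhang, J. and Li, Y. (2026). Estimation of high dimensional bounded discrete graphical models via regularized generalized score matching. arXiv:2606.27142.

Stewart, G. W. and Sun, J. (1990). \emph{Matrix Perturbation Theory}. Academic Press.

Van den Nest, M., Dehaene, J. and De Moor, B. (2005). Local unitary versus local Clifford equivalence of stabilizer states. \emph{Phys. Rev. A} 71.

Wormald, N. (1999). Models of random regular graphs. In \emph{Surveys in Combinatorics}. Cambridge University Press.

\endgroup

\appendix

\section{Preliminary Results in Sections~\ref{sec:model} and \ref{sec:method}}

\subsection{Proof of Lemma~\ref{lem:graphs}}

Let $U\ni j$ be linked, with $2\le|U|\le d+1$.

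(a) The set $U$ and its neighbors lie within a bounded distance of $j$, so for large $\ell$ we may work in $\ZZ^D$. Take a real linear functional that is injective on $\ZZ^D$. After changing its sign if necessary, its maximizer $k$ over $U$ differs from $j$. Let $v$ be its maximizer over $\Lambda$. The value at $v$ is positive by symmetry, so $k+v\notin U$. If $k+v=k'+v'$ with $k'\in U$ and $v'\in\Lambda$, maximality forces $k'=k$. Hence $k+v$ is a private neighbor of $k$.

(b) Suppose that no node of $U\setminus\{j\}$ has a private neighbor. Let $Q$ be the set of nodes outside $U$ with at least two neighbors in $U$. Let $H$ consist of the edges within $U\cup Q$ that have an endpoint in $U$. It has at most $(d+1)^2$ nodes. Nodes of $Q$ have degree at least two in $H$, and nodes of $U\setminus\{j\}$ keep all their neighbors. Thus
\[
\sum_{u\ne j}(\deg_Hu-2)\ge|U|-1.
\]
If $\deg_Hj=0$, delete $j$. If $\deg_Hj\ge1$ and $|U|\ge3$, the sum remains positive when $j$ is included. If $U=\{j,k\}$, every neighbor of $k$ other than $j$ is adjacent to $j$, so $\deg_Hj\ge2$ and the sum again remains positive. Each case gives a subgraph with more edges than nodes, a contradiction. \qed

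\subsection{Proof of Lemma~\ref{lem:algebra}}

A tensor $\sum_sv_s\otimes f_s$ lies in $\cT$ exactly when $v_s\in\RR\phi(s)$ for every $s$. Write $X$ in the outer basis at $u$, and let $s[b]$ be $s$ with $s_u$ replaced by $b$. Then
\[
X^{(u)}(\phi(s)\otimes f_s)=\sum_bX_{b,s_u}\,\phi(s)\otimes f_{s[b]}.
\]
For $b\ne s_u$ the vector $\phi(s)$ is not parallel to $\phi(s[b])$. The right side therefore lies in $\cT$ if and only if $X_{b,s_u}=0$ for all $b\ne s_u$. \qed

\subsection{Proof of Lemma~\ref{lem:star}}

In both directions we move the nodes of $S$ one at a time into a set $F$, starting from $F=\emptyset$. Put $U=A\setminus F$. For $c\in\Omega^F$, define
\[
v(c,z)=q(x_U=\cdot\,,\,x_F=c,\,x_{A^c}=z),\qquad
\cC_U(c)=\spn\{v(c,z):z\in\Omega^{A^c}\}.
\]
Thus $\cC_U(c)$ is the image of $\cC_A$ under restriction to $x_F=c$.

\medskip
\noindent\textbf{The effect of a private neighbor.} Let $l$ be a private neighbor of $k\in U$. The only factor of \eqref{eq:latent} that involves both $x_l$ and $x_U$ is $W_{kl}$. Changing $x_l$ from $b$ to $b'$ therefore transforms $v(c,z)$, up to a positive scalar, by $D_{b,b'}^{(k)}$, where
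\[
D_{b,b'}=\diag\big(W_{kl}(a,b')/W_{kl}(a,b):a\in\Omega\big).
\]
For each fixed $b$, these positive diagonal matrices span all diagonal matrices, because $W_{kl}$ is nonsingular. We obtain two facts.
\begin{enumerate}
\item[(i)] If $l\notin A$, then $\cC_U(c)$ is invariant under every diagonal matrix acting at $k$.
\item[(ii)] If $l\in F$, then $D_{c_l,b'}^{(k)}\cC_U(c)=\cC_U(c')$, where $c'$ is $c$ with $c_l$ replaced by $b'$.
\end{enumerate}

\noindent\textbf{A true neighborhood gives a star space.} Let $S=N(j)$. We maintain the identity
\begin{equation}\label{eq:split}
\cC_A=\bigoplus_{c\in\Omega^F}\cC_U(c)\otimes e_c ,
\end{equation}
where $e_c=\bigotimes_{u\in F}e_{c_u}$. It is trivial for $F=\emptyset$.

If $U\ne\{j\}$, then $U$ is linked, so some $k\in U\setminus\{j\}$ has a private neighbor $l$. This node is neither $j$ nor adjacent to $j$, so $l\notin A$. By (i), $\cC_U(c)$ is invariant under the coordinate projections at $k$. It therefore equals $\bigoplus_b\cC_{U\setminus\{k\}}(c,b)\otimes e_b$, and \eqref{eq:split} holds with $k$ added to $F$.

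When $F=S$, the space $\cC_{\{j\}}(s)$ is spanned by the vector with entries
\[
\phi(s)_a=h_j(a)\prod_{u\in S}W_{ju}(a,s_u).
\]
Changing one coordinate of $s$ changes its direction, since no two columns of $W_{ju}$ are parallel. Hence $\cC_A$ is a star space with standard outer bases.

\medskip
\noindent\textbf{A star space comes from a true neighborhood.} Suppose that $\cC_A$ has a representation \eqref{eq:star}. We maintain that its outer basis is standard at every node of $F$, reordering and rescaling when necessary. Restriction to $x_F=c$ then gives
\begin{equation}\label{eq:slice}
\cC_U(c)=\spn\{\phi(c,t)\otimes f_t:t\in\Omega^{U\setminus\{j\}}\}.
\end{equation}
These are star spaces whose outer bases do not depend on $c$.

Suppose that $U\ne\{j\}$. We first show that $U$ is linked. Otherwise it splits into nonempty sets $U_1\ni j$ and $U_2$ with no edge between them and no common neighbor. Each $v(c,z)$ is then proportional to a tensor product of two vectors that depend on disjoint sets of coordinates of $z$. Hence $\cC_U(c)=\cT_1\otimes\cT_2$ for subspaces $\cT_1$ and $\cT_2$ on $U_1$ and $U_2$.

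Apply to \eqref{eq:slice} the functional on $U_2$ that is dual to the basis vector $f_{t_2}$. The image is $\spn\{\phi(c,t_1,t_2)\otimes f_{t_1}:t_1\in\Omega^{U_1\setminus\{j\}}\}$. It is nonzero, so it equals $\cT_1$ for every $t_2$. The direction of $\phi(c,t_1,t_2)$ therefore does not depend on $t_2$, contrary to the definition of a star space.

By exposure, some $k\in U\setminus\{j\}$ has a private neighbor $l$. Let $\cD$ be the algebra of matrices that are diagonal in the basis $(f_{k,b})_b$. We claim that $\cD$ contains all standard diagonal matrices. If $l\notin A$, this follows from (i) and Lemma~\ref{lem:algebra}.

If $l\in F$, let $D=D_{c_l,b'}$. By Lemma~\ref{lem:algebra}, $\cD$ is the set of matrices at $k$ that preserve $\cC_U(c)$, and also the set of those that preserve $\cC_U(c')$. Fact (ii) gives $D\cD D^{-1}=\cD$. Thus $D$ permutes the common eigenlines $\RR f_{k,b}$ of $\cD$, and $D^{m!}$ fixes each of them. Since $D$ is diagonal with \emph{positive} entries, $D$ and $D^{m!}$ have the same eigenspaces. Hence $D\in\cD$. Varying $b'$ proves the claim.

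Each $f_{k,b}$ is now an eigenvector of every standard diagonal matrix, so it is a multiple of a standard basis vector. We may therefore add $k$ to $F$.

When $F=S$, equation \eqref{eq:slice} says that the conditional law of $x_j$ given all other variables is proportional to $\phi(x_S)$. It depends on every coordinate in $S$ and on no other. By nonsingularity of the edge matrices, it depends on $x_u$ exactly when $u\in N(j)$. Hence $S=N(j)$. \qed

\subsection{Proof of Lemma~\ref{lem:screen}}

Put $F=N(j)\setminus B$. Fix a value of $y_T$ of positive probability, and let $\mu$ be the conditional law of $x_{N[j]}$. Since $T\cap N[j]=\emptyset$, this law is a mixture of the laws $q(\cdot\mid x_{N[j]^c})$. Its entries are at least $\delta^{d+1}$ by \eqref{eq:floor}, and
\begin{equation}\label{eq:cond}
\mu(x_j\mid x_{N(j)})\propto h_j(x_j)\prod_{k\in N(j)}W_{jk}(x_j,x_k).
\end{equation}
The conditional law of $y_{N[j]}$ is $K_{N[j]}\mu$. Under this law let $J=\sum_{k\in F}I(y_B;y_k)$.

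Suppose that $J=0$. For each $k\in F$ the table of $(y_B,y_k)$ has rank one. By invertibility so does that of $(x_B,x_k)$, and hence $x_B$ and $x_k$ are independent under $\mu$. For $a=0,1$, let $\mu_a$ be the law of $x_F$ given $x_j=a$ and $x_{B\setminus\{j\}}=0$. These two laws have the same univariate marginals. By \eqref{eq:cond},
\[
\log\frac{\mu_1(x_F)}{\mu_0(x_F)}=\text{const}+\sum_{k\in F}\log\frac{W_{jk}(1,x_k)}{W_{jk}(0,x_k)} .
\]
This additive function has the same expectation under $\mu_0$ and $\mu_1$. Their symmetrized Kullback--Leibler divergence therefore vanishes, so $\mu_0=\mu_1$. Both have full support, so every summand is constant. Two rows of $W_{jk}$ are then proportional, a contradiction. Thus $J>0$.

There are finitely many choices of $|N(j)|$ and $|B|$. For each, the tuples of $\mu$, factors and channels that satisfy Assumption~\ref{as:bounds}, \eqref{eq:cond} and $\mu\ge\delta^{d+1}$ form a compact set. The argument above shows that the continuous function $J$ is positive on this set. Hence $J\ge d\tau$ for a constant $\tau>0$. Averaging over $y_T$ and using $|F|\le d$ finishes the proof. \qed

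\subsection{Proof of Lemma~\ref{lem:sep}}

There are finitely many graphs $H$. For each, the parameters range over a compact set on which \eqref{eq:table} is continuous. Thus $\cY$ and $\cN$ are compact.

The column space of $\Phi$ is the conditional span $\cC_A$ of the field on $H$ with node factors equal to one on $B$. Since $\diag(\nu)K_B^\top$ is invertible, $M$ has column space $K_A\cC_A$. By Lemma~\ref{lem:star}, this is a star space with center $j$ for $M\in\cY$, and it is not one for $M\in\cN$. The two compact sets are therefore disjoint and lie at positive distance. Take the minimum over the finitely many sizes $(|S|,|B|)$, and ignore sizes for which either set is empty. \qed

\section{Proof of Theorem~\ref{thm:id}}

Mark the second model by primes. View $K_j$ as an injective linear map from $\RR^m$ to signed measures. By linear independence, the vectors $(\PP(y_k\in Z\mid x_k=a))_{a\in\Omega}$ span $\RR^m$ as $Z$ ranges over measurable sets. It follows that $K_V$ is injective, and that the measures
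\[
\PP(y_j\in\cdot\,,\ y_k\in Z_k\text{ for all }k\ne j)
\]
span $K_j\cC_{\{j\}}$. Hence $K_j\cC_{\{j\}}=K_j'\cC'_{\{j\}}$.

The space $\cC_{\{j\}}$ is a line if $j$ is isolated. Otherwise it is $\RR^m$, as one sees by varying a single neighbor. The two models thus have the same isolated nodes, which we discard. At each remaining node $K_j$ and $K_j'$ have the same range, so $K_j'=K_jL_j$ for an invertible matrix $L_j$. Equality of the observed laws gives $q=L_Vq'$. Therefore $\cC_A=L_A\cC_A'$ for every $A$.

Take $A=N'[j]$. By Lemma~\ref{lem:star}, $\cC_A'$ is a star space with center $j$ and standard outer bases. So $\cC_A$ is a star space with center $j$ whose outer basis at $u$ consists of the columns of $L_u$. Lemma~\ref{lem:star}, now applied to the first model, gives $N(j)=N'(j)$. It also shows that $L_u$ is a scaled permutation matrix for each $u\in N(j)$. The scales equal one because emission laws have total mass one. Every remaining node is a neighbor of some node, so every $L_u$ is a permutation matrix. \qed

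\section{Proofs of Theorem~\ref{thm:learn} and Corollary~\ref{cor:one}}

\subsection{Outline of the Proof}

We first show that Steps 3 and 4 respond linearly to errors in a local table. We then control all small tables simultaneously. On that event, Lemma~\ref{lem:screen} validates screening and Lemma~\ref{lem:sep} validates selection.

\subsection{Detailed Proof}

We use three standard perturbation facts (Stewart and Sun, 1990), with $\|\cdot\|$ the operator norm.
\begin{enumerate}
\item[(P1)] Let $M$ have rank $r$ and smallest nonzero singular value $\sigma$. The projections onto the leading $r$ left, or right, singular vectors of $M$ and $\hat M$ differ by at most $2\|\hat M-M\|/\sigma$.
\item[(P2)] If $X_0=K\diag(0,\dots,R)K^{-1}$ and $\|K\|\,\|K^{-1}\|\,\|X-X_0\|\le1/4$, then $X$ has exactly one eigenvalue within $1/4$ of each of $0,\dots,R$.
\item[(P3)] Let a real $m\times m$ diagonal matrix have entries at least $1/2$ apart. A real perturbation of sufficiently small size $\epsilon$ leaves the eigenvalues real and simple, with eigenvectors $e_b+O(\epsilon)$.
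\end{enumerate}

\begin{lemma}\label{lem:stable}
Let $M$ be the table of a local model with $N_H(j)=S$. Suppose that $\|\hat M-M\|_{\max}\le\epsilon$, where $\epsilon$ is below a sufficiently small constant.
\begin{enumerate}
\item[(a)] If $j$ is exposed within $A$, then for each $u\in S$ Step 3 returns $K_u+O(\epsilon)$, up to the order of the columns.
\item[(b)] If $\hat K_u=K_u+O(\epsilon)$ for all $u\in A$, then $\hat\Theta_{jk}=\Theta_{jk}+O(\epsilon)$ for all $k\in S$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Every table in the compact set $\cY$ has rank $m^{|S|}$. Its smallest nonzero singular value is therefore bounded below, and the projection $\Pi$ onto its column space is continuous on $\cY$. By (P1), $\hat\Pi=\Pi+O(\epsilon)$.

By Lemmas~\ref{lem:algebra} and \ref{lem:star}, the map $X\mapsto(\mathrm{Id}-\Pi)X^{(u)}\Pi$ has kernel
\[
\cD=\{K_u\diag(\xi)K_u^{-1}:\xi\in\RR^m\}.
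\]
Its rank is constant on $\cY$, so its smallest nonzero singular value is also bounded below. By (P1), the orthogonal projections onto $\hat\cD$ and $\cD$ differ by $O(\epsilon)$.

The net $\mathcal X$ has a point within $\omega$ of $K_u\diag(0,\dots,R)K_u^{-1}\in\cD$. Hence $\|X_0-\hat X\|\le\omega+O(\epsilon)$. Let $X$ be the projection of $X_0$ onto $\cD$. Then $\hat X=X+O(\epsilon)$, and $\|X-X_0\|\le2\omega$ for small $\epsilon$. A channel with $\sigma_{\min}\ge\gamma$ has condition number at most $\sqrt m/\gamma$. By (P2), $X=K_u\diag(\xi)K_u^{-1}$ with the entries of $\xi$ at least $1/2$ apart.

Applying (P3) to $K_u^{-1}\hat XK_u$ shows that $\hat X$ has eigenvectors $K_ue_b+O(\epsilon)$. Their entries sum to $1+O(\epsilon)$, so normalization preserves the bound.

(b) Let $\mu=\Phi\nu$ be the law of $x_A$ in the local model. The row sums of $M$ equal $K_A\mu$, and $\|K_A^{-1}\|\le\gamma^{-(d+1)}$. Hence $\hat\mu=\mu+O(\epsilon)$. The law $\mu$ satisfies \eqref{eq:cond}, so \eqref{eq:theta} evaluated at $\mu$ equals $\Theta_{jk}(a,b)$. All entries of $\mu$ are at least $\delta^{d+1}$, which gives the claim.
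\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Every table used by the estimator involves at most a constant number $L_*$ of nodes. There are at most $(pm+1)^{L_*}$ cells in all tables of that size. By Hoeffding's inequality and a union bound, with probability at least $1-\eta$ every such cell has empirical error at most
\begin{equation}\label{eq:event}
\epsilon=C_1\sqrt{\log(p/\eta)/n}
\end{equation}
for a constant $C_1$. This covers sets chosen from the data. We work on this event. Taking $C$ large makes $\epsilon$ smaller than any required constant.

\emph{Screening.} By uniform continuity of entropy, every information estimate in Step 1 has error below $\tau/2$. Let $j\in B\subsetneq N[j]$. When the construction of $T(B)$ stops, $I(y_B;y_k\mid y_{T(B)})<\tau$ for all $k\notin B\cup T(B)$. By Lemma~\ref{lem:screen}, $T(B)$ must contain a node of $N(j)\setminus B$. Induction gives $N[j]\in\mathcal B_{|N(j)|}$, and so
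\begin{equation}\label{eq:cover}
N(j)\subseteq\widetilde N(j)\qquad\text{for every }j.
\end{equation}
This step does not use exposure.

\emph{Selection.} Let $j$ be exposed, and consider a candidate $S$ in Step 2. By \eqref{eq:cover}, $B$ contains all outside neighbors of $A$. The Markov property and \eqref{eq:floor} show that the true table has the form \eqref{eq:table}, where $H$ consists of the edges of $G$ that meet $A$ and $\nu$ is the law of $x_B$.

If $S=N(j)$, the true table lies in $\cY$, and $\hat M$ is within $\epsilon+\Delta/4<\Delta/2$ of $\cY_0$. Otherwise it lies in $\cN$, and the distance is at least $\Delta-\epsilon>\Delta/2$. Exactly the set $N(j)$ is accepted, which proves (a).

\emph{Estimation.} If all nodes are exposed, Lemma~\ref{lem:stable}(a) gives $\hat K_u=K_u+O(\epsilon)$ at every non-isolated node, after relabeling. Lemma~\ref{lem:stable}(b), applied to the relabeled model, bounds the interaction errors. If successive column means increase by at least $\gamma$, sorting recovers the true order for small $\epsilon$. This proves (b).

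\emph{Running time.} For each $j$, Step 1 makes a constant number of passes over the $p$ nodes, and each table costs $O(n)$ operations. The other steps cost $O(n)$ per node. The total is $O(np^2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:one}]
Let $\bar M$ and $\bar\nu$ be the spatial frequencies of the latent patterns $(x_{t+A},x_{t+B})$ and $x_{t+B}$. We repeatedly use the following observation. An average of $p$ bounded centered variables, each uncorrelated with all but a bounded number of the others, is $O_P(p^{-1/2})$.

Given $x$, the table $\hat M$ has mean $K_A\bar MK_B^\top$, and observations on disjoint windows are independent. Hence $\hat M=K_A\bar MK_B^\top+O_P(p^{-1/2})$.

Next, $\bar M(a,b)-\Phi(a,b)\bar\nu(b)$ is the average over $t$ of
\[
1\{x_{t+B}=b\}\big(1\{x_{t+A}=a\}-\Phi(a,b)\big).
\]
This variable depends on a bounded window and has conditional mean zero given $x_{(t+A)^c}$. Distant terms are therefore uncorrelated, and $\bar M=\Phi\diag(\bar\nu)+O_P(p^{-1/2})$.

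The same argument applies to $1\{x_{t+B}=b\}-q(x_{t+B}=b\mid x_{(t+B)^c})$. With \eqref{eq:floor}, it shows that all entries of $\bar\nu$ exceed $\delta^{|B|}/2$ with probability tending to one. Thus $\hat M$ is within $O_P(p^{-1/2})$ of the table of a local model with the true factors and channel. Lemmas~\ref{lem:graphs}(a) and \ref{lem:stable} complete the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:thin}}

Run Step 1. As above, with probability at least $1-\eta$ all tables of the required constant size have error at most \eqref{eq:event}, and \eqref{eq:cover} holds. The row of $K_u$ indexed by $R$ has norm at least $\gamma$ and only one nonzero entry. Hence $K_u(R,R)\ge\gamma$, and $y_u=R$ implies $x_u=R$.

(a) For $k\in\widetilde N(j)$, put $B=(\widetilde N(j)\cup\widetilde N(k))\setminus\{j,k\}$ and
\[
Q(a,b)=\PP(y_j=a,\ y_k=b,\ y_u=R\text{ for all }u\in B).
\]
The event that $y_u=R$ on all of $B$ has probability at least $(\gamma\delta)^{2L}$. It fixes every outside neighbor of $\{j,k\}$ at level $R$. Conditional on this event, $y_j$ and $y_k$ are independent if $(j,k)\notin E$. In that case $\sigma_{\min}(Q)=0$.

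If $(j,k)\in E$, their conditional table is $Z^{-1}K_jD_1W_{jk}D_2K_k^\top$. Here $D_1$ and $D_2$ are diagonal with entries in $[\gamma^d,1]$, and $Z\le m^2$. Therefore
\[
\sigma_{\min}(Q)\ge\Delta':=(\gamma\delta)^{2L}\gamma^{2d+3}/m^2 .
\]
Declare an edge when $\sigma_{\min}(\hat Q)>\Delta'/2$. Since $\|\hat Q-Q\|\le m\epsilon<\Delta'/2$, this recovers $E$.

(b) Define
\[
\kappa_j=\frac{h_j(R-2)\,h_j(R)}{h_j(R-1)^2},\qquad \kappa_0=\frac{R-1}{2R}.
\]
The number $\kappa_j$ does not involve $\alpha_j$ and is known. It equals $(R-1)/R$ in the Poisson case and $\frac{R-1}{R}\cdot\frac{R-1+r_j}{R-2+r_j}$ in the negative binomial case. In both cases $1/4\le\kappa_j-\kappa_0\le\gamma^{-2}$.

Condition on $y_u=R$ for all $u\in N(j)$. Let $w$ be the ratio of the probabilities of $x_j=R-1$ and $x_j=R$. The corresponding ratio for $x_j=R-2$ and $x_j=R$ is $\kappa_jw^2$. For $i=1,2$, let $\rho_i$ be the ratio of the probabilities of $y_j=R-i$ and $y_j=R$. With $v=1-\pi_j$, thinning gives
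\[
\rho_1=\frac{w+Rv}{\pi_j},\qquad
\rho_2=\frac{\kappa_jw^2+(R-1)vw+\binom R2v^2}{\pi_j^2}.
\]
Hence $\rho_2-\kappa_0\rho_1^2=(\kappa_j-\kappa_0)(w/\pi_j)^2$, and
\begin{equation}\label{eq:pi}
\frac1{\pi_j}=1+\frac1R\left(\rho_1-\sqrt{\frac{\rho_2-\kappa_0\rho_1^2}{\kappa_j-\kappa_0}}\right).
\end{equation}

Define $\hat\pi_j$ by substituting empirical frequencies in \eqref{eq:pi}, using the graph from (a). The cell probability in the denominators is at least $(\gamma\delta)^{d+1}$, and the radicand is at least $w^2\ge\delta^2$. Therefore $\hat\pi_j=\pi_j+O(\epsilon)$.

The thinning matrix is polynomial in $\pi_j$, so its plug-in estimate also has error $O(\epsilon)$. Apply Step 4 with these matrices and put $\hat\theta_{jk}=\hat\Theta_{jk}(1,1)$. Lemma~\ref{lem:stable}(b), which does not require exposure, gives $\hat\theta_{jk}=\theta_{jk}+O(\epsilon)$. All steps after screening cost $O(np)$ operations. \qed

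\end{document}
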